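# Repairing Subsampled Differentially Private Mechanisms: Amplification of δ and Sharp Exponents in the Large-Composition Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far the differential privacy (DP) guarantee of a mechanism can be improved by a *repair*: a change of its output distribution that is small in total variation on every dataset of at most $n$ records. First, we repair an arbitrary mechanism run on a Poisson subsample of rate $q$, for any $\varepsilon\ge\log\frac1{1-q}$ under add/remove adjacency. The bounds depend on the mechanism only through its privacy curve. Second, when a slowly vanishing fraction of records is dropped, we show that the construction is optimal in two regimes. If $\varepsilon$ and $\log(1/\delta)$ grow linearly in the number of compositions, it attains the best exponent of $\delta$ in the worst case over mechanisms with a given curve. For $\rho$-zero-concentrated DP, with $\varepsilon\to\infty$ and $\rho,\log n=o(\log(1/\delta))$, it lowers the usual $2\sqrt{\rho\log(1/\delta)}$ to $\sqrt{2\rho\log(1/\delta)}$, and no smaller constant holds for the whole class. Finally, a statistical task solved from $n$ samples under $(1,\delta_0)$-DP, with $n\delta_0$ small, can be solved with nearly the same success probability from $O(Kn)$ samples under $(1,\delta_0(n\delta_0)^K)$-DP. This overhead is optimal in general. The repairs are information-theoretic and are not claimed to be efficient.**

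Complete proofs are given in the appendices.

## I. Introduction

The design of a differentially private (DP) algorithm [2] usually has two stages: choosing the noise added to each query, and accounting for the privacy lost over all queries. For the first stage, Alghamdi et al. [1], [3] showed that the loss per query under many compositions tends to a Kullback-Leibler (KL) divergence, which they minimized over scalar and vector noise. Later work optimized Rényi divergences [4] and showed that, for small $\delta$, Gaussian noise is asymptotically the best additive noise in high dimension [5]. For the second stage, advanced composition [6] has been sharpened to an optimal theorem [7], and numerical accountants reach arbitrary accuracy [8].

An exact accountant appears to leave nothing to improve. However, $\delta$ is determined by very rare outputs, whereas utility is determined by typical ones. A curator who runs the whole computation could release a slightly different distribution, changing the probability of every event by at most $\beta$. We call this a *repair*. Deleting the offending outputs does not suffice, since neighboring datasets would delete different outputs. This paper determines what repair can achieve. The contributions are the following.

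- We repair any Poisson-subsampled mechanism, for $\varepsilon\ge\log\frac1{1-q}$. The bound is non-asymptotic and does not involve the dimension, the record universe, or the output space (Theorem 1). Without subsampling, raising $\delta$ to the power $K$ can require $\varepsilon=\Omega(K\log n)$ (Proposition 1).
- For $k$ compositions, $\varepsilon$ linear in $k$, and a vanishing but not exponentially small drop rate, we find the best exponent of $\delta$ that follows from a given privacy curve (Theorem 2). When $\log n=o(k)$, the recursion giving this exponent starts at the KL-divergence minimized in [1].
- When $\varepsilon\to\infty$, both $\varepsilon$ and $\log n$ are $o(\log(1/\delta))$, and a slowly vanishing fraction of records is dropped, repair improves advanced composition by a factor $\sqrt2$. This is optimal for the class of zero-concentrated DP (zCDP) mechanisms [9] (Theorem 3).
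- For statistical tasks, any $\delta_0$ below a small constant times $1/n$ can be amplified to any $\delta$ with an optimal sample overhead (Theorem 4). The best general result known to us, by Bun et al. [10], starts from a polynomially smaller $\delta_0$ and uses on the order of $n^2\log(1/\delta)$ samples at constant $\varepsilon$. Theorem 4 uses $O(n\log(1/\delta))$.
- For noisy gradient descent [11] with $k$ steps, a fixed noise level, a fixed number of passes, and $\log n=o(\log^2k)$, repair keeps $\varepsilon$ constant at values of $\delta$ where exact accounting gives $\varepsilon=\Omega(\log k)$ (Theorem 5).

Several ingredients have precedents. Sampling was used in [12], [13] to turn weaker guarantees into DP. Suppressing an output according to its distance from instability is the idea of smooth sensitivity [14] and propose-test-release [15], and [16] applies it to output distributions under all small deletions. Distance-discounted envelopes of densities appear in [17], [18]. Pure DP is obtained by input smoothing in [19], by smoothing and flattening in [20], and by post-processing in [21], for structured mechanisms or at a cost depending on the size of the universe or output space. The main new ingredients here are Lemma 1, which controls all small deletions at the price of a single factor $n$, and the matching hard instance in Lemma 2.

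Three limits should be noted. The repairs may take exponential time. They treat a fixed, possibly adaptive, algorithm as a whole, so they do not serve an unknown interactive analyst. The converses concern the worst mechanism in a class, and a particular composition may admit a better repair.

Sec. II defines repairs and Sec. III constructs them. Sec. IV treats large compositions, Sec. V treats statistical tasks, and Sec. VI gives two examples.

### A. Notation and Assumptions

Records lie in a countable universe. A dataset $d$ is a multiset of at most $n$ records, with repeated records counted separately. We write $d+a$ and $d-R$ for insertion of a record and deletion of a sub-multiset. The datasets $d$ and $d+a$ are neighbors, except in Sec. V, which uses replacement. Logarithms are natural, $t^+:=\max(t,0)$, and
$$\mathsf E_\gamma(P\,\|\,Q):=\sup_S\ P(S)-\gamma Q(S).$$
Densities are taken with respect to any measure dominating the finitely many measures involved. All formulas for densities below are positively homogeneous, so the resulting measures do not depend on this choice.

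## II. Privacy Curves, Subsampling, and Repairs

A mechanism $M$ assigns to each dataset a probability measure $M_d$ on a fixed output space. Its privacy curve is
$$\delta_M(\varepsilon):=\sup_{d,d'\text{ neighbors}}\mathsf E_{e^\varepsilon}(M_d\,\|\,M_{d'}).$$
It is $(\varepsilon,\delta)$-DP if $\delta_M(\varepsilon)\le\delta$, and $\varepsilon_M(\delta)$ is the least such $\varepsilon\ge0$. We use joint convexity and data processing for $\mathsf E_\gamma$, and the bound $\mathsf E_{e^\varepsilon}(P\|Q)\le P(\log\frac{dP}{dQ}>\varepsilon)$. We also use group privacy: if $M$ is $(\varepsilon,\delta)$-DP and $d,d'$ are $t$ steps apart, then
$$M_d(S)\le e^{t\varepsilon}M_{d'}(S)+\delta\sum_{i=0}^{t-1}e^{i\varepsilon}.\tag{1}$$

**Definition 1.** A mechanism $M'$ is a *$\beta$-repair* of $M$ if the total variation distance between $M'_d$ and $M_d$ is at most $\beta$ for every $d$.

For $q\in(0,1)$, let $M^q$ keep each record independently with probability $q$ and then run $M$. Throughout,
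$$\eta:=1-q,\qquad\lambda:=\log(1/\eta).$$
Note that $M^q$ is an $n\eta$-repair of $M$. The relevant privacy statistic of $M^q$ is, for $x\ge0$,
$$\bar\delta(x):=\sup_{d,a}\mathsf E_{e^x}(\eta M_d+qM_{d+a}\,\|\,M_d).$$
Factoring out $q$ gives the usual amplification bound [22]:
$$\bar\delta(x)\le q\,\delta_M\!\Big(\log\Big(1+\frac{e^x-1}q\Big)\Big)\le\delta_M(x).\tag{2}$$

Now let $M$ be the $k$-fold composition of a kernel $P_{Y|X}$ on queries of sensitivity $s$, as in [1]. Set
$$\Lambda(t):=\sup_{\|u-v\|\le s}\log\mathbb E_{P_{Y|X=u}}\Big[\Big(\frac{dP_{Y|X=u}}{dP_{Y|X=v}}\Big)^t\Big],\qquad I(x):=\sup_{t\ge0}\ tx-\Lambda(t).$$
The moments accountant [11] gives
$$\delta_M(kx)\le e^{-kI(x)}\quad\text{for all }x\ge0.\tag{3}$$
If $\Lambda(t)<\infty$ for some $t>0$, the convex function $I$ vanishes exactly on $[0,D]$, where $D$ is the worst-case KL-divergence minimized in [1].

## III. Repair of Subsampled Mechanisms

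Fix $M$ and $q$, and let $p_d$ be the density of $M^q_d$. Choose levels $0\le\varepsilon_1\le\dots\le\varepsilon_T$, and put $G_j:=\varepsilon_1+\dots+\varepsilon_j$ and $G_0:=0$. Let $\mathcal J$ consist of $T$ and all $j<T$ with $\varepsilon_j<\varepsilon_{j+1}$. Define
$$\beta:=n\sum_{j\in\mathcal J}\bar\delta(\varepsilon_j)\,e^{G_{j-1}+(j-1)\lambda}.\tag{4}$$

Group privacy controls the deletion of one fixed set of $T$ records, and a union bound over all such sets costs about $n^T$. After subsampling, one factor of $n$ suffices.

**Lemma 1.** *For every dataset $d$,*
$$\int\min_{R\subset d,\ |R|\le T}e^{G_{|R|}}p_{d-R}\ \ge\ 1-\beta.$$

Informally, at a typical output the $j$-th deletion uses only $\varepsilon_j$ of a budget $\varepsilon$. We spend the remainder on gradually suppressing the outputs that are close to a privacy failure.

**Definition 2.** For $\varepsilon\ge\max(\varepsilon_T,\lambda)$ and $0\le j\le T$, let
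$$u^j_d:=\min_{R\subset d,\ |R|\le T-j}e^{G_{j+|R|}-G_j}\,p_{d-R},$$
$$v_d:=\max_{0\le j\le T}e^{G_j-j\varepsilon}\,u^j_d,\qquad w_d:=\max_{R\subset d}e^{-\lambda|R|}\,v_{d-R}.$$

The repaired mechanism is $w_d$, completed to a probability measure.

**Theorem 1.** *For every mechanism $M$, every choice of levels, and every $\varepsilon\ge\max(\varepsilon_T,\lambda)$, the mechanism $M^q$ has a $\beta/(1-e^{-\varepsilon})$-repair that is $(\varepsilon,\delta)$-DP with*
$$\delta=\bar\delta(\varepsilon)\,\exp\Big(-\sum_{j=1}^T(\varepsilon-\varepsilon_j)\Big).\tag{5}$$

*Remark 1.* Suppose we know only that $\bar\delta(\varepsilon_1)\le\delta_1$, where $0<n\delta_1\le\beta_0$. Take all levels equal to $\varepsilon_1$ and $T=1+\lfloor\log(\beta_0/(n\delta_1))/(\varepsilon_1+\lambda)\rfloor$. Then $\beta\le\beta_0$ and
$$\delta\le\delta_1\,(n\delta_1/\beta_0)^{(\varepsilon-\varepsilon_1)/(\varepsilon_1+\lambda)}.$$
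Thus one point of the privacy curve below $\beta_0/n$ makes the attainable $\delta$ decay exponentially in $\varepsilon$, even if the original curve is flat from that point on.

When $\eta$ is well below $1/n$, the subsampling is itself a repair.

**Corollary 1.** *Let $0<\beta_0\le1/2$ and $0<\delta\le\beta_0/n$. Every mechanism $M$ with $\varepsilon_M(\beta_0/n)<\infty$ has a $3\beta_0$-repair that is $\big(\varepsilon_M(\beta_0/n)+\log(1/\delta),\ \delta\big)$-DP.*

Similarly, let $M$ be $(1,n^{-r})$-DP for integers $r\ge2$ and $n\ge3$, and let $K\ge1$. Theorem 1 with $\eta=n^{-2}$, $\varepsilon_j=1$ and $T=\lfloor(r+1)/3\rfloor$ gives an $O(1/n)$-repair of $M$ itself that is $(1+6K\log n,\ n^{-Kr})$-DP. The factor $\log n$ cannot be removed.

**Proposition 1.** *Fix an integer $r\ge1$ and let $2r$ divide $n$. There is a $(1,O_r(n^{-r}))$-DP mechanism each of whose $(\varepsilon,\delta)$-DP $\frac14$-repairs satisfies $\delta\ge\frac14(ne^\varepsilon)^{-2r}$.*

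## IV. Optimal Repairs in the Large-Composition Regime

We first let $k\to\infty$ with $\varepsilon=kx$.

**Assumption 1.** *The following hold.*

- *The function $I:[0,\infty)\to[0,\infty]$ is convex and vanishes exactly on $[0,D]$, where $D>0$.*
- *The point $x$ is interior to $\{I<\infty\}$.*
- *We have $n\to\infty$ and $\frac1k\log n\to\nu<I(x)$.*
- *We have $\eta\to0$ and $\lambda=o(k)$.*

Define $x_1,x_2,\ldots\in[D,x)$ recursively by
$$I(x_j)=\nu+x_1+\dots+x_{j-1},\tag{6}$$
stopping at the first $T$ with $\nu+x_1+\dots+x_T\ge I(x)$. Put
$$I^\star(x):=I(x)+\sum_{j=1}^T(x-x_j).$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If mechanisms $M=M_k$ satisfy (3), then $M^q$ has an $o(1)$-repair that is $(kx,\ e^{-k(I^\star(x)-o(1))})$-DP.*

*(b) For every $\zeta>0$ there are mechanisms $M=M_k$ satisfying (3) for all large $k$ such that every $(kx,\delta)$-DP $o(1)$-repair of $M^q$ has $\delta\ge e^{-k(I^\star(x)+\zeta)}$ for all large $k$.*

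*Remark 2.* If $\nu=0$, we may take $\eta=1/(nk)$, and both parts then concern repairs of $M$ itself. In this case $x_1=D$, so $I^\star(x)\ge x-D$: at exponential scale, the price of $\delta$ beyond the KL term of [1] is at most $\log(1/\delta)$. For Gaussian noise, $x_j=(2j-1)D$ and
$$I^\star(x)=\frac{(x-D)^2}{4D}+\max_{t\in\mathbb N}\ (tx-t^2D).$$
The first term is the exponent given by exact accounting. At $x=2D$, repair multiplies it by five.

We next consider compositions of many weak mechanisms. A mechanism is $\rho$-zCDP if
$$\mathbb E_{M_d}\big[(dM_d/dM_{d'})^t\big]\le e^{\rho t(t+1)}$$
for all neighbors and all $t>0$. This implies [9]
$$\delta_M(\varepsilon)\le e^{-(\varepsilon-\rho)^2/(4\rho)}\quad\text{for }\varepsilon\ge\rho.\tag{7}$$

**Theorem 3.** *Let $L=\log(1/\delta)\to\infty$. Suppose that $\rho=o(L)$, $\rho L\to\infty$, $\log n=o(L)$, $\eta\to0$, and $\lambda=o(\sqrt{\rho L})$. Fix $\xi\in(0,1)$. For all large $L$:*

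*(a) If $M$ is $\rho$-zCDP, then $M^q$ has an $o(1)$-repair that is $((1+\xi)\sqrt{2\rho L},\ \delta)$-DP.*

*(b) If also $n\ge L^5$, there is a $\rho$-zCDP mechanism $M$ such that no $\frac1{48}$-repair of $M^q$ is $((1-\xi)\sqrt{2\rho L},\ \delta)$-DP.*

*Remark 3.* Without repair, (7) gives $\varepsilon\sim2\sqrt{\rho L}$, which is tight for Gaussian noise. An adaptive composition of $k$ mechanisms that are $(\varepsilon_0,0)$-DP is $(k\varepsilon_0^2/2)$-zCDP [9]. In this regime, repair therefore replaces the leading term $\varepsilon_0\sqrt{2k\log(1/\delta)}$ of advanced composition by $\varepsilon_0\sqrt{k\log(1/\delta)}$. If $\log n=o(\sqrt{\rho L})$, the choice $\eta=1/(n\rho L)$ makes the subsampling part of the repair.

## V. Amplification of δ for Statistical Tasks

A statistical task specifies a family of distributions on records and, for each, a set of acceptable outputs. An algorithm receives a fixed number of independent samples. As is customary, neighbors in this section differ by replacing one sample. Subsampling now costs only additional samples.

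**Theorem 4.** *Let $K\ge1$ be an integer and let $\varepsilon\in(0,1]$.*

*(a) Let $\mathcal A$ be a $(1,\delta_0)$-DP algorithm on $n$ samples, with $0<n\delta_0<1$. There is an algorithm $\mathcal A'$ on at most $768Kn/\varepsilon$ samples that is*
$$\big(\varepsilon,\ \varepsilon\delta_0(n\delta_0)^K\big)\text{-DP}.\tag{8}$$
*For every data distribution, the output laws of $\mathcal A$ and $\mathcal A'$ are within $21\sqrt{n\delta_0}+e^{-3n}$ in total variation.*

*(b) Let $t$ be an integer exceeding an absolute constant, let $t$ divide $n$, and let $n\delta_0=te^{1-t/4}$. There is a task solvable with probability $0.9$ from $n$ samples under $(1,\delta_0)$-DP for which success probability $1/2$ under (8) requires $Kn/(10\varepsilon)$ samples.*

*Remark 4.* A $(1,n^{-2})$-DP algorithm thus yields a $(1,\delta)$-DP algorithm on $O(n\log(1/\delta)/\log n)$ samples for every $\delta\le n^{-2}$. The threshold $1/n$ cannot be raised. Releasing one random sample is $(0,1/n)$-DP, and this cannot be simulated over an infinite universe by $n'$ samples when $\delta$ is much smaller than $1/n'$.

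## VI. Noisy Gradient Descent and a Numerical Example

We return to the subsampled Gaussian composition used as the baseline in [1, Sec. VI]. In each of $k$ steps, every record participates independently with probability $\tau/k$, so $\tau$ is the expected number of passes. Each participant contributes a vector of norm at most one, which may depend on the record and on earlier outputs. The sum is released with $\mathcal N(0,\sigma^2I_m)$ noise. Call this mechanism $\mathrm{SGD}_k$.

**Theorem 5.** *Fix $\sigma,\tau>0$ and $\varepsilon>\tau$, and let $k\to\infty$ with $\log n=o(\log^2k)$. In every dimension, $\mathrm{SGD}_k$ has an $o(1)$-repair that is $(\varepsilon,\delta_k)$-DP, where*
$$\log\frac1{\delta_k}=\Big(1+\frac\varepsilon\tau-o(1)\Big)\frac{\sigma^2\log^2k}2.$$
*If some record contributes a unit vector in the first step, then*
$$\varepsilon_{\mathrm{SGD}_k}(\delta_k)\ge\big(\sqrt{1+\varepsilon/\tau}-1-o(1)\big)\log k.$$

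Theorem 1 also applies at finite parameters. Let $M$ be any $(1,10^{-12})$-DP mechanism on $n=10^6$ records, and let $q=1/2$. From this information, accounting gives $\delta=5\cdot10^{-13}$ for $M^q$ however large $\varepsilon$ is. Taking $T=7$ and $\varepsilon_j=\log\frac{1+e}2$ gives $0.0016$-repairs with the following guarantees.

| $\varepsilon$ | $2$ | $4$ | $8$ |
|---|---|---|---|
| $\delta$ | $3.2\cdot10^{-17}$ | $2.7\cdot10^{-23}$ | $1.9\cdot10^{-35}$ |

## Appendix A. Proofs of Lemma 1, Theorem 1, and Corollary 1

Let $m_d$ be the density of $M_d$. For $a\in d$ and $x\ge0$, define
$$b^{a,x}_d:=\mathbb E\big[(\eta m_{d'}+qm_{d'+a}-e^xm_{d'})^+\big],$$
where $d'$ is a rate-$q$ subsample of $d-a$. Without the positive part, this expectation equals $p_d-e^xp_{d-a}$. Hence
$$p_d\le e^xp_{d-a}+b^{a,x}_d,\qquad\int b^{a,x}_d\le\bar\delta(x).\tag{9}$$
A subsample omits all of $R$ with probability $e^{-\lambda|R|}$, and conditionally on this event it is a subsample of the remaining records. Since the quantities being averaged are nonnegative,
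$$p_{d-R}\le e^{\lambda|R|}p_d\quad(R\subset d),\qquad b^{a,x}_{d-R}\le e^{\lambda|R|}b^{a,x}_d\quad(R\subset d-a).\tag{10}$$

*Proof of Lemma 1.* Let $R=\{a_1,\dots,a_t\}$ with $t\le T$. Delete its records in order, applying (9) with $x=\varepsilon_j$ at step $j$. By (10),
$$p_d\le e^{G_t}p_{d-R}+\sum_{j=1}^te^{G_{j-1}+(j-1)\lambda}\,b^{a_j,\varepsilon_j}_d.$$
The $j$-th coefficient can only increase if $j$ is replaced by the index $j'\in\mathcal J$ with $\varepsilon_{j'}=\varepsilon_j$. The records $a_j$ are distinct members of $d$, so the sum is at most
$$h_d:=\sum_{a\in d}\sum_{j\in\mathcal J}e^{G_{j-1}+(j-1)\lambda}\,b^{a,\varepsilon_j}_d.$$
This does not depend on $R$, and $\int h_d\le\beta$ by (9). The minimum in the lemma is at least $p_d-h_d$. ∎

*Proof of Theorem 1.* Taking $R=\emptyset$ shows $u^j_d\le p_d$, and $G_j\le j\varepsilon$. Together with (10), this gives
$$u^0_d\le v_d\le w_d\le p_d.$$
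By Lemma 1, $z_d:=\int w_d$ lies in $[1-\beta,1]$.

Let $H:=T\varepsilon-G_T$. For $j<T$, restricting the minimum defining $u^j_{d+a}$ to sets containing $a$ gives $u^j_{d+a}\le e^{\varepsilon_{j+1}}u^{j+1}_d$. Therefore
$$e^{G_j-j\varepsilon}u^j_{d+a}\le e^\varepsilon e^{G_{j+1}-(j+1)\varepsilon}u^{j+1}_d\le e^\varepsilon v_d.$$
For $j=T$ we have $u^T=p$, and (9) gives $e^{-H}p_{d+a}\le e^\varepsilon v_d+e^{-H}b^{a,\varepsilon}_{d+a}$. Thus
$$v_{d+a}\le e^\varepsilon v_d+e^{-H}b^{a,\varepsilon}_{d+a}.\tag{11}$$

Splitting the maximum defining $w_{d+a}$ according to whether $a\in R$,
$$w_{d+a}=\max\Big(e^{-\lambda}w_d,\ \max_{R\subset d}e^{-\lambda|R|}v_{d-R+a}\Big).$$
Apply (11) to each $d-R$, and then apply (10) to the error term. Since $\lambda\le\varepsilon$, we obtain
$$w_d\le e^\varepsilon w_{d+a},\qquad w_{d+a}\le e^\varepsilon w_d+e^{-H}b^{a,\varepsilon}_{d+a}.\tag{12}$$

It remains to normalize. Put $\beta':=\beta/(e^\varepsilon-1)$, so that $\beta+\beta'=e^\varepsilon\beta'=\beta/(1-e^{-\varepsilon})$. If this exceeds one, a constant mechanism proves the theorem. Otherwise, let $M'_d$ have density
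$$(1-\beta')w_d+c_d\,m_\emptyset,\qquad c_d:=1-(1-\beta')z_d\in[\beta',e^\varepsilon\beta'].$$
Any two coefficients $c_d$ are within a factor $e^\varepsilon$. By (12) and (9), $M'$ is $(\varepsilon,e^{-H}\bar\delta(\varepsilon))$-DP, which is (5). Both $M'_d$ and $M^q_d$ dominate $(1-\beta')w_d$, so their distance is at most $c_d\le\beta+\beta'$. ∎

*Proof of Corollary 1.* Take $\eta=\beta_0/n$, $T=1$, $\varepsilon_1=\varepsilon_M(\beta_0/n)$, and $\varepsilon=\varepsilon_1+\log(1/\delta)$. Then $\varepsilon\ge\lambda$ and $e^{-\varepsilon}\le1/2$, while $\beta\le\beta_0$ by (2). Theorem 1 gives an $(\varepsilon,\delta)$-DP $2\beta_0$-repair of $M^q$, which is itself a $\beta_0$-repair of $M$. ∎

## Appendix B. Proof of Proposition 1

Here and in Appendix C, each record carries the label of a *slot*. A slot holds a record if exactly one record of the dataset has its label, and is empty otherwise. Passing to a neighbor fills one slot, empties one slot, or changes no slot.

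Arrange $n$ slots in $t=2r$ columns of equal size. A *line* $R$ consists of one slot from each column. Given positive integers $z=(z_R)_R$, let $d_z$ be the dataset in which each slot holds the list of the $z_R$ for the lines through it. Let $\Delta(d)$ be the least number of slots in which $d$ differs from some $d_z$.

With probability $\frac12e^{-\Delta(d)}$, the mechanism picks a uniform line $R$. It outputs $R$ together with the value reported for $R$ by more than $r$ of its slots, or $0$ if there is no such value. Otherwise it outputs $\bot$.

Let $d,d'$ be neighbors and $\Delta=\Delta(d)$. Both agree with a common $d_z$ outside a set of at most $\Delta+1$ slots. The reported values coincide unless $R$ meets this set in at least $r$ slots, which has probability at most $4^r(t(\Delta+1)/n)^r$. For all other lines, and for $\bot$, the output probabilities differ by a factor at most $e$. Hence
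$$\delta_M(1)\le\sup_{\Delta\ge0}e^{-\Delta}4^r\big(t(\Delta+1)/n\big)^r=O_r(n^{-r}).$$

Now draw the $z_R$ independently and uniformly from $\{1,\dots,A\}$. On $d_z$, a $\frac14$-repair outputs a pair $(R,z_R)$ with probability at least $1/4$. Some fixed $R$ therefore accounts for probability at least $\frac14(t/n)^t$. After the $t$ records on $R$ are deleted, the dataset is independent of $z_R$. By (1),
$$\tfrac14(t/n)^t\le e^{t\varepsilon}(1/A+t\delta).$$
Letting $A\to\infty$ proves the claim. ∎

## Appendix C. A Mechanism That Is Hard to Repair

**Lemma 2.** *Fix levels $0\le\varepsilon_1\le\dots\le\varepsilon_T$, positive integers $A,A_0,J$, and an integer $0\le T_0\le T$. Let $N:=J+T+T_0\le n$, and suppose that*
$$N^2A_0\le e^{G_T},\qquad T\le e^{G_{\lceil T/2\rceil}},\qquad2\eta N\le T_0+1.\tag{13}$$
*There is a mechanism $M$ with the following properties.*

*(a) For all neighbors $d,d'$ and all nondecreasing $\varphi\ge0$, the loss $\ell=\log(dM_d/dM_{d'})$ satisfies*
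$$\mathbb E_{M_d}[\varphi(\ell)]\le\varphi\Big(\frac{2N}n\Big)+\frac{N^3}n\Big(\sum_{j=1}^Te^{-G_{j-1}}\varphi(\varepsilon_j)+A_0e^{-G_T}\varphi(\log A)\Big).\tag{14}$$

*(b) If $A_0\le e^\varepsilon\le A$, every $(\varepsilon,\delta)$-DP $\frac1{48}$-repair of $M^q$ satisfies*
$$\delta\ge\frac{A_0\,e^{-(T+T_0)\varepsilon}}{48n}-\Big(\frac{e^\varepsilon}A\Big)^J.\tag{15}$$

*Proof.* Consider strings $y\in\{1,\dots,A\}^J\times\{1,\dots,A_0\}$. Let $y_{[i]}$ be the first $i$ symbols of $y$ if $i\le J$, and all of $y$ if $i>J$.

There are $W:=\lfloor n/N\rfloor\ge n/(2N)$ blocks, each with slots $1,\dots,N$. A record consists of a slot label and a string. Let $c_g(y)$ count the indices $i$ for which slot $i$ of block $g$ holds $y_{[i]}$. Set
$$F(c):=\begin{cases}e^{-G_T}A^{c-J},&0\le c\le J,\\ e^{-G_{J+T-c}},&J\le c\le J+T,\\ 1,&c\ge J+T.\end{cases}$$
The mechanism outputs $(g,y)$ with probability $F(c_g(y))/(12W)$, and $\bot$ otherwise.

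*Total weight.* Fix a block. A string with count $c\in\{1,\dots,J\}$ matches a slot of index at least $c$, which fixes its first $c$ symbols. So at most $NA^{J-c}A_0$ strings have count $c$, and this bound also holds for $c=0$. The strings with count at most $J$ thus have total weight at most
$$N^2A_0e^{-G_T}\le1.\tag{16}$$
Each slot beyond the $J$-th matches at most one string, so $\sum_y(c_g(y)-J)^+\le T+T_0\le2T$. At most three strings have count above $J+T/2$. The other strings with count above $J$ have total weight at most $2Te^{-G_{\lceil T/2\rceil}}\le2$. Each block therefore has weight at most $6$. The mechanism is well defined, and $\bot$ has probability at least $1/2$.

*Part (a).* Neighbors differ in one block. The probability of $\bot$ changes by at most $1/(2W)\le N/n$, so the loss at $\bot$ is at most $2N/n$. Any other output with positive loss lies in the affected block and has count $c$ under $d$ and $c-1$ under $d'$, with $c\le J+T$.

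If $c=J+T-j+1$ with $1\le j\le T$, the loss is $\varepsilon_j$. There are at most $N$ such strings, each of weight $e^{-G_{j-1}}$. If $c\le J$, the loss is $\log A$, and the total weight is bounded by (16). Dividing these weights by $12W$ gives (14).

*Part (b).* Draw independent uniform strings $z^1,\dots,z^W$, and let slot $i$ of block $g$ hold $z^g_{[i]}$. By Markov's inequality and (13), subsampling drops at most $T_0$ records of a given block with probability at least $1/2$. Hence $M^q$ outputs some pair $(g,z^g)$ with probability at least $1/24$. A $\frac1{48}$-repair $M'$ does so with probability at least $1/48$. Fix a block $g$ accounting for probability at least $1/(48W)\ge N/(48n)$.

Let $d_i$ retain the first $i$ records of block $g$ and all other blocks. Let $r_i$ be the probability, over the strings and the mechanism, that $M'$ on $d_i$ outputs a pair $(g,y)$ with $y_{[i]}=z^g_{[i]}$. For $i\le J+1$, the dataset $d_{i-1}$ is independent of the $i$-th symbol of $z^g$. Applying DP for each choice of strings and averaging gives
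$$r_i\le\delta+e^\varepsilon r_{i-1}\cdot\begin{cases}1/A,&i\le J,\\ 1/A_0,&i=J+1,\\ 1,&i>J+1.\end{cases}$$
Since $r_0\le1$ and $e^\varepsilon\le A$, we get $r_J\le(e^\varepsilon/A)^J+J\delta$. Since $A_0\le e^\varepsilon$, the remaining steps give
$$\frac N{48n}\le r_N\le\frac{e^{(T+T_0)\varepsilon}}{A_0}\Big(\Big(\frac{e^\varepsilon}A\Big)^J+N\delta\Big).$$
This implies (15). ∎

## Appendix D. Proofs of Theorems 2 and 3

Under Assumption 1, $I$ is continuous and strictly increasing from $D$ to a point beyond $x$. The solution of (6) therefore varies continuously under the small perturbations used below.

*Proof of Theorem 2(a).* Let $x'_1,\dots,x'_T$ solve (6) with $\nu+\xi$ in place of $\nu$. For small $\xi>0$ they lie below $x$, and they tend to $x_1,\dots,x_T$ as $\xi\to0$. Apply Theorem 1 with $\varepsilon_j=kx'_j$ and $\varepsilon=kx$. By (2) and (3), each summand of (4), including the factor $n$, is at most $e^{-k\xi+o(k)}$. Thus $\beta\to0$, and (5) gives
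$$\frac1k\log\frac1\delta\ge I(x)+\sum_{j=1}^T(x-x'_j).$$
Let $\xi\to0$ sufficiently slowly. ∎

*Proof of Theorem 2(b).* Let $a:=\nu+\sum_jx_j-I(x)$. Then $0\le a<x_T<x$ and $I^\star(x)=\nu+Tx-a$.

We may assume $a>0$. Indeed, if $a=0$, replace $x$ by a slightly larger $x'$. The recursion gains the term $x_{T+1}=x$, the new value of $a$ is positive, and $I^\star(x')\to I^\star(x)$ as $x'\downarrow x$. Every $(kx,\delta)$-DP mechanism is also $(kx',\delta)$-DP.

Fix $a'\in(0,a)$. For $\xi>0$ and $j\le T$, define $x'_j\ge D$ by
$$I(x'_j)=(1-\xi)\sigma_j,\qquad\sigma_j:=\nu+x'_1+\dots+x'_{j-1}.$$
Choose $\xi$ so small that
$$a'<\nu+\sum_{j=1}^Tx'_j-I(x+\xi).\tag{17}$$
Apply Lemma 2 with
$$\varepsilon_j=kx'_j,\qquad A=\lfloor e^{k(x+\xi)}\rfloor,\qquad A_0=\lfloor e^{ka'}\rfloor,\qquad T_0=0,$$
and a constant $J$ with $J\xi>\nu+Tx$. Here $N$ is constant. Also $a'<\sum_jx'_j$, by (17) and $\nu<I(x)$. The hypotheses of the lemma thus hold for large $k$.

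We check (3) at a point $u$. For $u\le D$ it is trivial. For $u>D$, use (14) with $\varphi(\ell)=\mathbf 1\{\ell>ku\}$. The first term vanishes for large $k$. Level $j$ contributes only if $x'_j>u$. In that case $\sigma_j>0$, and its contribution is
$$e^{-k\sigma_j+o(k)}\le e^{-kI(u)}\,e^{-k\xi\sigma_j+o(k)}.$$
The last term contributes only if $u<x+\xi$, and by (17) it is $o(1)\,e^{-kI(x+\xi)}\le o(1)\,e^{-kI(u)}$. These estimates are uniform in $u$, so (3) holds for large $k$.

Finally, (15) at $\varepsilon=kx$ gives $\delta\ge e^{-k(\nu+Tx-a')-o(k)}$, because the subtracted term is negligible by the choice of $J$. Take $a'$ close to $a$. ∎

*Proof of Theorem 3(a).* Let $\varepsilon=(1+\xi)\sqrt{2\rho L}$, and take
$$\varepsilon_j=\xi\varepsilon+2\rho j,\qquad T=\Big\lfloor\frac{(1-\xi)\varepsilon}{2\rho}\Big\rfloor.$$
The hypotheses give $T\to\infty$, $T=o(L)$, $T\lambda=o(L)$, and eventually $\varepsilon\ge\lambda$. Moreover,
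$$\frac{(\varepsilon_j-\rho)^2}{4\rho}=\frac{\xi^2\varepsilon^2}{4\rho}+\xi\varepsilon\big(j-\tfrac12\big)+\rho\big(j-\tfrac12\big)^2\ge\frac{\xi^2L}2+G_{j-1}.$$
By (2) and (7), $\beta\le nTe^{-\xi^2L/2+T\lambda}\to0$. The negative logarithm of (5) is at least
$$(1-o(1))\frac{\varepsilon^2}{4\rho}\big(1+(1-\xi)^2\big)=(1-o(1))\frac L2\big(2+2\xi-\xi^2+\xi^4\big),$$
which eventually exceeds $L$. ∎

*Proof of Theorem 3(b).* Let $\varepsilon=(1-\xi)\sqrt{2\rho L}$. In Lemma 2 take $\varepsilon_j=\rho(2j-1)$, so that $G_j=\rho j^2$, together with $A_0=1$ and
$$T=\Big\lceil\frac{(1+\xi)\varepsilon}{2\rho}\Big\rceil,\quad T_0=\lfloor\xi T\rfloor,\quad J=\Big\lceil\frac{8T}\xi\Big\rceil,\quad A=\lfloor e^{\rho(2T+1)}\rfloor.$$
Then $N=O(T)=o(L)$, while $G_T$ and $G_{\lceil T/2\rceil}$ are $\Theta(L)$. For large $L$, condition (13) holds, as do $8N^5\le n$ and $4N/n\le\rho$.

To verify zCDP, fix $t>0$ and put $h=\rho t(t+1)$. With $\varphi(\ell)=(e^{t\ell}-1)^+$, inequality (14) gives
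$$\mathbb E[e^{t\ell}]-1\le e^{2tN/n}-1+\frac{N^3}n\sum_{i=0}^Te^{-\rho i^2}\big(e^{t\rho(2i+1)}-1\big).$$
Here $e^{2tN/n}-1\le e^{h/2}-1\le(e^h-1)/2$. Since $t(2i+1)-i^2\le t(t+1)$ and $e^u-1\le\min(1,u)e^u$ for $u\ge0$, each summand is at most
$$\min(1,2Nh)\,e^h\le4N(e^h-1).$$
There are at most $N$ summands and $4N^5/n\le1/2$. Hence $\mathbb E[e^{t\ell}]\le e^h$, and $M$ is $\rho$-zCDP.

Since $\varepsilon\to\infty$, eventually $A\ge e^{(1+\xi/2)\varepsilon}$, so $(e^\varepsilon/A)^J\le e^{-4T\varepsilon}$. This is negligible in (15), because $T_0\le T$, $T\varepsilon=\Theta(L)$, and $\log n=o(L)$. Also
$$(T+T_0)\varepsilon\le(1+o(1))(1-\xi^2)^2L.$$
By (15), every $\frac1{48}$-repair $M'$ has $\delta_{M'}(\varepsilon)\ge e^{-(1-\xi^2)^2L-o(L)}>e^{-L}$. ∎

## Appendix E. Proof of Theorem 4

*Part (a).* Define $M$ on datasets of any size as follows. If there are fewer than $n$ records, pad to $n$ with a fixed record. Then run $\mathcal A$ on $n$ records drawn in random order without replacement.

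The inputs to $\mathcal A$ under $d$ and $d+a$ can be coupled to differ in at most one entry. This is clear if $|d|<n$. Otherwise, draw from $d+a$ and replace $a$, if drawn, by a uniform unused record of $d$. Thus $\delta_M(1)\le\delta_0$.

Put $\gamma=n\delta_0$, $q=1/(32K)$, and $n_1=8n/q=256Kn$. Then $\lambda\le2q$, and (2) gives $\bar\delta(2q)\le q\delta_0$. Apply Theorem 1 to datasets of at most $n_1$ records, with target privacy level $1/2$ and
$$\varepsilon_j=2q,\qquad T=\Big\lceil\frac{\log(1/\gamma)}{8q}\Big\rceil.$$
Since $\mathcal J=\{T\}$,
$$\beta\le n_1q\delta_0e^{4q(T-1)}\le8\sqrt\gamma.$$
We obtain a $21\sqrt\gamma$-repair $M'$ of $M^q$ that is $(1/2,\delta_1)$-DP, where $\delta_1\le q\delta_0e^{-T/4}\le\delta_0\gamma^K/32$. By (1), on $n_1$ records it is $(1,3\delta_1)$-DP under replacement.

Running an $(\varepsilon',\delta')$-DP algorithm on a fraction $\theta$ of its input, drawn without replacement, is $(\log(1+\theta(e^{\varepsilon'}-1)),\theta\delta')$-DP [22]. Let $\mathcal A'$ run $M'$ in this way with $\theta=1/\lceil2/\varepsilon\rceil$. It satisfies (8) and uses at most $768Kn/\varepsilon$ samples.

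On $n_1$ independent samples, the subsample in $M^q$ has mean size $8n$. By the Chernoff bound it has at least $n$ records with probability at least $1-e^{-3n}$. On that event $\mathcal A$ receives $n$ independent samples, which proves the distance bound.

*Part (b).* Let $W=n/t$. The data distribution is uniform on $\{(g,z_g):1\le g\le W\}$ for unknown positive integers $z_g$. The task is to output a point of its support.

Use propose-test-release [15]. Pick $g$ uniformly. Among the samples labeled $g$, let $c$ be the gap between the two largest multiplicities. Release the most frequent sample if $c$ plus Laplace noise of scale $2$ exceeds $t/2$. Ties, including the case of no samples, are resolved by a fixed rule. This succeeds with probability $0.9$ for large $t$.

A replacement affects at most two labels and changes each gap by at most $2$. It changes the most frequent sample only if the gap is at most $2$, in which case release has probability at most $\frac12e^{1-t/4}$. The algorithm is therefore $(1,\delta_0)$-DP with $\delta_0=e^{1-t/4}/W$.

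Conversely, consider an $(\varepsilon,\delta)$-DP algorithm on $n'$ samples. Draw the $z_g$ independently and uniformly from $\{1,\dots,A\}$, and let $n_g$ count the samples labeled $g$. Replacing those samples by a fixed record makes the input independent of $z_g$. By (1), the algorithm outputs $(g,z_g)$ with probability at most
$$\mathbb E[e^{\varepsilon n_g}]\Big(\frac1A+\frac\delta\varepsilon\Big)\le e^{2\varepsilon n'/W}\Big(\frac1A+\frac\delta\varepsilon\Big).$$
Sum over $g$ and let $A\to\infty$. Under (8), success probability $1/2$ forces $\frac12\le W\delta_0\gamma^Ke^{2\varepsilon n'/W}$, where $\gamma=n\delta_0$. For large $t$ we have $W\delta_0\le1/2$ and $\log(1/\gamma)\ge t/5$. Hence $n'\ge Kn/(10\varepsilon)$. ∎

## Appendix F. Proof of Theorem 5

Write $\pi=\tau/k$ and $L_k=\frac12\sigma^2\log^2k$. Let $M$ be $\mathrm{SGD}_k$ with each record conditioned to participate at least once. Then $\mathrm{SGD}_k=M^q$ with $\eta=(1-\pi)^k$, and $\lambda\to\tau$.

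In $\eta M_d+qM_{d+a}$, the record $a$ participates without conditioning. Fix the participation patterns of the records in $d$. Given the earlier outputs, each step is then a post-processing of the pair
$$P=(1-\pi)\mathcal N(0,\sigma^2)+\pi\mathcal N(1,\sigma^2),\qquad Q=\mathcal N(0,\sigma^2).$$
As in [23], data processing and joint convexity give $\bar\delta(x)\le\mathsf E_{e^x}(P^{\otimes k}\|Q^{\otimes k})$.

For independent $Y_j\sim P$, let $X_j=e^{(2Y_j-1)/(2\sigma^2)}$. The privacy loss is
$$\sum_j\log(1-\pi+\pi X_j)\le\pi\sum_j(X_j-1),$$
where $\mathbb E[X_j]=1+O(1/k)$ and $\mathbb E[X_j^2]=O(1)$. By the Gaussian tail bound, some $X_j$ exceeds $k/\log^3k$ with probability at most $e^{-(1-o(1))L_k}$. Truncate the $X_j$ at that level and fix $\xi\in(0,\min(1,\varepsilon))$. By Bernstein's inequality, the right-hand side then exceeds $\xi$ with probability $e^{-\Omega(\log^3k)}$. Therefore
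$$\bar\delta(\xi)\le e^{-(1-o(1))L_k}.$$

Apply Theorem 1 with $\varepsilon_j=\xi$ and $T=\lfloor(1-\xi)L_k/(\tau+\xi)\rfloor$. Then $\beta\le ne^{-(\xi-o(1))L_k}\to0$, and
$$\log(1/\delta)\ge(1-o(1))L_k+T(\varepsilon-\xi).$$
Letting $\xi\to0$ sufficiently slowly proves the first claim.

For the second claim, compare the empty dataset with the one consisting of the given record, and retain only the first output. For every $x\ge0$, the ratio $dP/dQ$ is at least $2e^x$ when $X_1\ge2e^x/\pi$. Hence, uniformly in $x$,
$$\delta_{\mathrm{SGD}_k}(x)\ge\tfrac12P(X_1\ge2e^x/\pi)\ge\exp\Big(-(1+o(1))\frac{\sigma^2(x+\log k)^2}2\Big).$$
Comparing this with $\delta_k$ gives the stated bound. ∎

## References

[1] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar, "Optimal multidimensional differentially private mechanisms in the large-composition regime," in *Proc. ISIT*, 2023.

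[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[3] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," in *Proc. ISIT*, 2022.

[4] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Optimizing noise distributions for differential privacy," arXiv:2504.14730, 2025.

[5] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

[6] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

[7] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Transactions on Information Theory*, vol. 63, no. 6, 2017.

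[8] S. Gopi, Y. T. Lee, and L. Wutschitz, "Numerical composition of differential privacy," in *Proc. NeurIPS*, 2021.

[9] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[10] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *Proc. STOC*, 2023.

[11] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, "Deep learning with differential privacy," in *Proc. CCS*, 2016.

[12] N. Li, W. Qardaji, and D. Su, "On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy," in *Proc. ASIACCS*, 2012.

[13] J. Gehrke, M. Hay, E. Lui, and R. Pass, "Crowd-blending privacy," in *Proc. CRYPTO*, 2012.

[14] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. STOC*, 2007.

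[15] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *Proc. STOC*, 2009.

[16] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "User-level differential privacy with few examples per user," in *Proc. NeurIPS*, 2023.

[17] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[18] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.

[19] Z. Zou, "Pure differentially private query release via Laplace input smoothing," arXiv:2611.04721, 2026.

[20] H. Chen, D. N. Sridharan, and D. Steurer, "Pure privacy for structured problems in polynomial time," arXiv:2612.34609, 2026.

[21] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," 2025.

[22] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.

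[23] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," in *Proc. AISTATS*, 2022.
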